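# Sorting Births and Deaths Separately: A Short Proof of the All-Scale Bound for Binary Measure Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary measure sketch replaces a weighted sample by cell masses and coded distances between cell representatives. The main theorem on these sketches states that the max-DTM–Rips persistence modules of sample and sketch are $(2r_{\mathrm{part}}+\eta)$-interleaved, and that their diagrams obey the same bottleneck bound. Its proof obtains the second conclusion from the algebraic stability theorem. We give a short proof of both conclusions that imports no stability or decomposition theorem. It rests on the fact that shifting a distribution function by at most $\epsilon$ moves its quantiles by at most $\epsilon$. Applied to radial masses, this fact controls the vertex weights. Applied to dimensions of spaces of cycles, it matches first the births and then the deaths. The hypotheses and the constant are unchanged.

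## 1 Introduction

Compressing a sample before computing persistent homology is useful when the resulting change in the diagram can be bounded. Anonymous (2026), cited below as BMS, proves such a bound for a Rips filtration weighted by the distance to a measure (DTM). The sample is aggregated into cells of radius $r_{\mathrm{part}}$, and distances between representatives are decoded from binary codes with error at most $\eta$. Theorem 4 of BMS gives an interleaving and a bottleneck bound of $2r_{\mathrm{part}}+\eta$ in every degree.

That proof passes through four filtrations and then invokes the isometry theorem. The last step is the deepest, because it must produce a matching between diagrams. Other available routes shorten the chain of filtrations, but they too obtain the matching from a general stability theorem. We therefore ask: *can the elementary estimate that controls the DTM weights also produce the matching?*

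It can. A diagram is determined by two increasing families of subspaces, the cycles and the boundaries. With the boundaries held fixed, the births on each horizontal line of the diagram are the quantiles of a distribution function that depends monotonically on the cycles. Changing the cycles therefore moves points horizontally by a controlled amount. By symmetry, changing the boundaries moves them vertically. The two moves affect different coordinates, so their errors do not add.

This paper contributes the following:

1. A proof of bottleneck stability on a fixed vertex set from one dimension formula and a one-line quantile lemma. It uses no interpolation, matrix reduction, or interval decomposition.
2. A proof of the full sample-to-sketch theorem that treats partition error and coding error in a single comparison.
3. A four-point example in which the diagram error equals $2r_{\mathrm{part}}+\eta$.

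The first item is the main simplification. The second streamlines a known pullback argument. Section 4 contains the entire proof, and the appendices only record conventions and an example.

## 2 Related work

The DTM is due to Chazal et al. (2011), and filtrations weighted by it were studied by Buchet et al. (2016) and Anai et al. (2019). The filtration used here, the theorem, and the control of vertex weights through radial quantiles come from BMS. Mémoli (2017) compares filtrations on different vertex sets by pulling them back to a common set, and BMS also uses a pullback. Chazal et al. (2014) instead use correspondences and contiguous maps. Our straight-line retraction is the geometric form of that standard contiguity step.

Bottleneck stability originates with Cohen-Steiner et al. (2007). On a fixed complex, the elementary proofs of Cohen-Steiner et al. (2006) and Skraba & Turner (2021) follow the pairs produced by the persistence algorithm along a linear interpolation. Algebraic stability, which converts an arbitrary interleaving into a matching, is due to Chazal et al. (2009). Later proofs use induced matchings (Bauer & Lesnick, 2015), rank estimates and Hall's theorem (Bjerkevik, 2021), Galois connections with interpolation (Gülen & McCleary, 2022), or reduction of the matrix of an interleaving morphism (Moy, 2026).

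The closest precedent for our matching is that of Bauer & Lesnick (2015). They factor a morphism through its image and match bars in sorted order, changing one endpoint at a time. We borrow this two-stage pattern. We also use the description of a diagram by dimensions of intersections of cycle and boundary spaces, which is the birth–death function of McCleary & Patel (2022); see also Ghrist & Henselman-Petrusek (2021). In linear algebra this is the classical relative position of two flags. Keeping the points on the diagonal follows the verbose barcodes of Usher & Zhang (2016).

The step for which we know no earlier source is to pair the cycles of one filtration with the boundaries of the other, allowing points below the diagonal. Both stages then become bijections, and the second is the transpose of the first. No unmatched bars remain to be estimated.

## 3 Measure filtrations and their diagrams

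### 3.1 Quantiles and DTM weights

Put $\mathbb T=\mathbb R\cup\{\infty\}$, with $\infty+\epsilon=\infty$ and $|\infty-\infty|=0$. A *distribution function* has the form $F(t)=\mu\{s:s\le t\}$, where $\mu$ is a finite measure on $\mathbb T$ with finite support. Its *quantiles* are

$$Q(v)=\min\{t\in\mathbb T:F(t)\ge v\},\qquad 0<v\le F(\infty).$$

An integer-valued $F$ counts a multiset, and $Q(k)$ is then its $k$-th smallest element.

A *dissimilarity* is a nonnegative symmetric function with zero diagonal. A *weighted space* $(V,d,u)$ is a finite set with a dissimilarity $d$ and positive masses $u_x$ summing to one. Fix $\beta\in(0,1]$.

**Definition 1 (Max-DTM–Rips filtration; BMS).** For $x\in V$, let $Q_x$ be the quantile function of $F_x(t)=u\{y:d(x,y)\le t\}$. For nonempty $\sigma\subseteq V$, set

$$w(x)=\Big(\frac1\beta\int_0^\beta Q_x(v)^2\,dv\Big)^{1/2},\qquad \rho(\sigma)=\max\Big\{\max_{x\in\sigma}w(x),\ \max_{x,y\in\sigma}d(x,y)\Big\}.$$

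The complex $\mathcal K_{d,u,\beta}(t)$ consists of the simplices with $\rho(\sigma)\le t$.

### 3.2 Diagrams and shifts

A *filtration on $V$* is the family $K(t)$, $t\in\mathbb R$, of sublevel complexes of a real function on the nonempty subsets of $V$ that is monotone under inclusion. Homology is taken over an arbitrary field. The diagram $\mathrm{Dgm}_qK$ is the unique finite multiset of points $p=(p_1,p_2)$, with $p_1<p_2\le\infty$, such that

$$\operatorname{rank}\big(H_qK(s)\to H_qK(t)\big)=\#\{p:p_1\le s,\ p_2>t\}\qquad\text{for all real }s\le t. \tag{1}$$

This is the usual diagram (Appendix A). Two diagrams have bottleneck distance $d_{\mathrm B}\le\epsilon$ if, after diagonal points are added to each, some bijection between them changes every coordinate by at most $\epsilon$.

We call two increasing families $X,X'$ of numbers, subspaces, or complexes *$\epsilon$-close* if

$$X(t)\le X'(t+\epsilon)\quad\text{and}\quad X'(t)\le X(t+\epsilon)\qquad\text{for all }t,$$

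where $\le$ means inclusion for subspaces and complexes. For $\epsilon$-close filtrations these inclusions induce an $\epsilon$-interleaving on homology, since every diagram of inclusions commutes.

## 4 All-scale guarantees by sorting

### 4.1 A fixed vertex set

**Lemma 2 (Quantile shift).** *If distribution functions $F,F'$ are $\epsilon$-close, they have the same total mass and their quantiles satisfy $|Q-Q'|\le\epsilon$.*

*Proof.* Taking $t=\infty$ compares the masses. Since $F'(Q(v)+\epsilon)\ge F(Q(v))\ge v$, we have $Q'(v)\le Q(v)+\epsilon$. The other inequality is symmetric. □

The next statement is classical. We derive it from Lemma 2.

**Theorem 3 (Stability on a fixed vertex set).** *If $K,K'$ are $\epsilon$-close filtrations on $V$, then $d_{\mathrm B}(\mathrm{Dgm}_qK,\mathrm{Dgm}_qK')\le\epsilon$ for every $q\ge0$.*

*Proof.* Let $Z$ be the space of $q$-cycles of the full simplex on $V$. A *flag* is an increasing, right-continuous step family of subspaces $A(t)\subseteq Z$, $t\in\mathbb T$, that starts at $0$ and has $A(\infty)=Z$. Write $A(t^-)=\bigcup_{s<t}A(s)$.

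*Two flags define a multiset.* For any flags $A,B$ and any height $h\in\mathbb T$, rank–nullity gives

$$\begin{aligned}N_h(s)&:=\dim\big(A(s)\cap B(h)\big)-\dim\big(A(s)\cap B(h^-)\big)\\&\phantom{:}=\dim\operatorname{im}\big(A(s)\cap B(h)\to B(h)/B(h^-)\big).\end{aligned} \tag{2}$$

The last expression is monotone in the subspace $A(s)$. Hence $N_h$ is an integer-valued distribution function, and it vanishes unless $B$ jumps at $h$. Place the multiset that it counts on the horizontal line at height $h$, and let $D(A,B)$ be the resulting finite multiset in $\mathbb T^2$. Summing (2) over $h\le t$ telescopes to

$$\#\{p\in D(A,B):p_1\le s,\ p_2\le t\}=\dim\big(A(s)\cap B(t)\big). \tag{3}$$

These counts determine the multiset, so $D(B,A)$ is the transpose of $D(A,B)$.

*Change one flag at a time.* If $A'$ is $\epsilon$-close to $A$, the same monotonicity shows that replacing $A$ by $A'$ replaces each $N_h$ by an $\epsilon$-close function. By Lemma 2, matching the points of each horizontal line in sorted order gives a bijection $D(A,B)\to D(A',B)$ that moves points only horizontally, by at most $\epsilon$. If $B'$ is $\epsilon$-close to $B$, transposition gives a bijection $D(A',B)\to D(A',B')$ that moves points only vertically, by at most $\epsilon$. The composite changes each coordinate by at most $\epsilon$.

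*Take cycles and boundaries.* For real $t$, let $A(t)$ and $B(t)$ be the $q$-cycles and $q$-boundaries of $K(t)$, and set $A(\infty)=B(\infty)=Z$. Since $B(t)\subseteq A(t)$, the count (3) is the same for $s=t$ and $s=\infty$. Thus no point of $D(A,B)$ lies below the diagonal. For real $s\le t$, (3) also gives

$$\#\{p:p_1\le s,\ p_2>t\}=\dim A(s)-\dim\big(A(s)\cap B(t)\big)=\operatorname{rank}\big(H_qK(s)\to H_qK(t)\big).$$

By (1), $D(A,B)$ is $\mathrm{Dgm}_qK$ together with some diagonal points. The same holds for the flags $A',B'$ of $K'$. These are $\epsilon$-close to $A,B$, so the composite bijection is the required matching. □

Ties need no separate treatment. Essential classes are the points on the line $h=\infty$, and they are matched to one another.

### 4.2 From the sample to the sketch

Let $(V,d,u)$ be a weighted space in which $d$ is a metric. Partition $V$ into cells and choose a representative in each. We label cells by their representatives, so the partition is a map $\pi:V\to C$ that fixes the set $C\subseteq V$ of representatives pointwise. Put

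$$a_c=u\big(\pi^{-1}(c)\big),\qquad r_{\mathrm{part}}=\max_{x\in V}d(x,\pi x).$$

**Theorem 4 (End-to-end bound; BMS, Theorem 4).** *Let $\widehat d$ be any dissimilarity on $C$ with $|d(c,c')-\widehat d(c,c')|\le\eta$ for all $c,c'\in C$. For every $q\ge0$, the modules $H_q\mathcal K_{d,u,\beta}$ and $H_q\mathcal K_{\widehat d,a,\beta}$ are $(2r_{\mathrm{part}}+\eta)$-interleaved, and*

$$d_{\mathrm B}\big(\mathrm{Dgm}_q\mathcal K_{d,u,\beta},\ \mathrm{Dgm}_q\mathcal K_{\widehat d,a,\beta}\big)\le 2r_{\mathrm{part}}+\eta .$$

*Proof.* Write $E=2r_{\mathrm{part}}+\eta$, $K=\mathcal K_{d,u,\beta}$ and $L=\mathcal K_{\widehat d,a,\beta}$. Hats denote the quantities of Definition 1 for $(C,\widehat d,a)$. The triangle inequality for $d$ gives

$$|d(x,y)-\widehat d(\pi x,\pi y)|\le E\qquad\text{for all }x,y\in V. \tag{4}$$

By the definition of $a$, we have $\widehat F_{\pi x}(t)=u\{y:\widehat d(\pi x,\pi y)\le t\}$. This is $E$-close to $F_x$ by (4). Lemma 2 and the triangle inequality in $L^2((0,\beta],dv/\beta)$ give $|w(x)-\widehat w(\pi x)|\le E$. Taking maxima, $|\rho(\sigma)-\widehat\rho(\pi\sigma)|\le E$ for every simplex $\sigma$. Thus $K$ is $E$-close to the following filtration on $V$:

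$$P(t)=\{\sigma\subseteq V:\pi\sigma\in L(t)\}.$$

The inclusions give an $E$-interleaving of $H_qK$ and $H_qP$, and Theorem 3 bounds the distance between their diagrams by $E$.

If $\sigma\in P(t)$, then $\sigma\cup\pi\sigma\in P(t)$, because both have the same image under $\pi$. The straight-line homotopy from the identity to the linear extension of $\pi$ therefore stays in $P(t)$. It is a deformation retraction onto the subcomplex $L(t)$. Hence the inclusions $L(t)\subseteq P(t)$ induce an isomorphism of persistence modules $H_qL\cong H_qP$, and both conclusions pass to $L$. □

The dissimilarity $\widehat d$ may violate the triangle inequality or vanish between distinct representatives. All calibrations and code collisions allowed in BMS are therefore covered.

**Corollary 5 (Fixed masses; BMS, Theorem 2).** *If $(V,d,u)$ and $(V,\widehat d,u)$ are weighted spaces with $\|d-\widehat d\|_\infty\le\eta$, then their filtrations are $\eta$-close and their diagrams are within bottleneck distance $\eta$ in every degree.*

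*Proof.* The preceding proof used the metric property only to obtain (4). With $\pi=\mathrm{id}$ and $E=\eta$, (4) is the hypothesis, and $P=L$. □

*Remark 6 (The bound is attained).* BMS shows that the partition term is sharp for distances. The whole bound is also sharp for diagrams. Given $r>0$ and $\eta\ge0$, put $E=2r+\eta$. Take the points $0,\ r,\ r+E,\ 2r+E$ on the line, with equal masses and $\beta\le1/4$. Group the first two and the last two, choose the outer points as representatives, and decode their distance as $2E$. Then $r_{\mathrm{part}}=r$, the coding error is $\eta$, and all DTM weights vanish. The finite $H_0$ points are $(0,r),(0,r),(0,E)$ for the sample and $(0,2E)$ for the sketch. The last point is at distance at least $E$ from each of the others and from the diagonal, so $d_{\mathrm B}=E$.

## 5 Comparison with earlier routes

Besides the proof in BMS, two shorter routes can be assembled from the literature. All the routes in Table 1 need the estimate on DTM weights and a homotopy that collapses the cells. They differ mainly in what they need after that.

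Table 1: Ingredients of four proofs of Theorem 4.

| Route | Comparison of filtrations | Source of the matching |
|---|---|---|
| BMS | Two perturbations and an exact quotient, then composition | Algebraic stability |
| Correspondences, as in Chazal et al. (2014) | Two simplicial maps and contiguity | Algebraic stability, for example through interval decomposition and the argument of Bauer & Lesnick (2015) or Moy (2026) |
| Pullback, as in Mémoli (2017) | One perturbation and a homotopy equivalence | The reduction algorithm, its independence of tie-breaking, and an interpolation subdivided at every change of simplex order (Skraba & Turner, 2021) |
| This paper | One perturbation and a retraction | Formula (2) and Lemma 2, which the weights already require |

In the first three routes, the matching comes from a separate theory. Here it comes from rank–nullity and a second use of the quantile estimate. Beyond elementary linear algebra and the $L^2$ triangle inequality, the only outside fact used in Section 4 is the homotopy invariance of homology.

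## 6 Discussion and conclusion

The vertex weights of a sketch, the births in its diagram, and the deaths in its diagram are stable for the same reason. Each is computed from quantiles of a distribution function that the perturbation shifts by a bounded amount. This yields the full interleaving and bottleneck guarantee, together with an explicit matching obtained by two rounds of sorting.

The argument uses finiteness and a common space of cycles, both of which the sketching problem provides. It does not replace algebraic stability for general q-tame modules. The memory lower bound of BMS is an independent result and is not treated here.

## AI use statement

This paper was written by an AI system. Its proofs have not been formally verified.

## References

Hirokazu Anai, Frédéric Chazal, Marc Glisse, Yuichi Ike, Hiroya Inakoshi, Raphaël Tinarrage, and Yuhei Umeda. DTM-based filtrations. In *Symposium on Computational Geometry*, pp. 58:1–58:15, 2019.

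Anonymous. Binary measure sketches for persistent homology: All-scale interleavings and memory lower bounds. Submission to ICLR 2027, 2026.

Ulrich Bauer and Michael Lesnick. Induced matchings and the algebraic stability of persistence barcodes. *Journal of Computational Geometry*, 6(2):162–191, 2015.

Håvard Bakke Bjerkevik. On the stability of interval decomposable persistence modules. *Discrete & Computational Geometry*, 66:92–121, 2021.

Mickaël Buchet, Frédéric Chazal, Steve Y. Oudot, and Donald R. Sheehy. Efficient and robust persistent homology for measures. *Computational Geometry*, 58:70–96, 2016.

Frédéric Chazal, David Cohen-Steiner, Marc Glisse, Leonidas J. Guibas, and Steve Y. Oudot. Proximity of persistence modules and their diagrams. In *Symposium on Computational Geometry*, pp. 237–246, 2009.

Frédéric Chazal, David Cohen-Steiner, and Quentin Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11(6):733–751, 2011.

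Frédéric Chazal, Vin de Silva, and Steve Oudot. Persistence stability for geometric complexes. *Geometriae Dedicata*, 173(1):193–214, 2014.

David Cohen-Steiner, Herbert Edelsbrunner, and Dmitriy Morozov. Vines and vineyards by updating persistence in linear time. In *Symposium on Computational Geometry*, pp. 119–126, 2006.

David Cohen-Steiner, Herbert Edelsbrunner, and John Harer. Stability of persistence diagrams. *Discrete & Computational Geometry*, 37(1):103–120, 2007.

Robert Ghrist and Gregory Henselman-Petrusek. Saecular persistence. arXiv preprint, 2021.

Aziz Burak Gülen and Alexander McCleary. Galois connections in persistent homology. arXiv:2201.06650, 2022.

Alexander McCleary and Amit Patel. Edit distance and persistence diagrams over lattices. *SIAM Journal on Applied Algebra and Geometry*, 6(2):134–155, 2022.

Facundo Mémoli. A distance between filtered spaces via tripods. arXiv:1704.03965, 2017.

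Michael Moy. Matrix algebra for persistence modules yields a proof of the isometry theorem. arXiv:2608.18517, 2026.

Primoz Skraba and Katharine Turner. Notes on an elementary proof for the stability of persistence diagrams. arXiv:2103.10723, 2021.

Michael Usher and Jun Zhang. Persistent homology and Floer–Novikov theory. *Geometry & Topology*, 20(6):3333–3430, 2016.

## Appendices

### A Diagram conventions

Section 4 uses the fact that quadrant counts determine a finite multiset. This is inclusion–exclusion. If $G(s,t)$ is the count in (3), the multiplicity of $(s,t)\in\mathbb T^2$ is

$$G(s,t)-G(s^-,t)-G(s,t^-)+G(s^-,t^-),$$

where a minus sign denotes a limit from the left. If $R(s,t)$ is the count in (1), the multiplicity of $(s,t)$ with $s<t\le\infty$ is

$$R(s,t^-)-R(s^-,t^-)-R(s,t)+R(s^-,t),$$

where $R(\cdot,\infty)=0$. The second formula is how Cohen-Steiner et al. (2007) define the diagram.

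If the diagram is instead defined by a decomposition into intervals $[p_1,p_2)$, it also satisfies (1): an interval contributes one to the rank exactly when it contains both $s$ and $t$. The two definitions therefore agree. The existence of a multiset satisfying (1) is established in the proof of Theorem 3.

### B A worked two-vertex example

Let $V=\{x,y\}$ and $q=0$. In $K$, the simplices $x$, $y$, $xy$ enter at times $0,0,1$. In $K'$ they enter at times $0,2,3$, so the filtrations are $2$-close.

The cycle flag $A$ becomes $\langle x,y\rangle$ at time $0$, while $A'$ gains $x$ at time $0$ and $y$ at time $2$. The boundary flags $B$ and $B'$ gain $x-y$ at times $1$ and $3$, respectively. Formula (2) gives

$$D(A,B)=\{(0,1),(0,\infty)\},\quad D(A',B)=\{(2,1),(0,\infty)\},\quad D(A',B')=\{(2,3),(0,\infty)\}.$$

The finite point moves right by $2$ and then up by $2$. Its intermediate position lies below the diagonal, so $D(A',B)$ is not a persistence diagram. Admitting such multisets keeps both stages bijective.
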